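\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\peak}{peak}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\free}{free}
\newcommand{\tO}{\widetilde O}

\title{Neighbor Counts Suffice:\\ Fully Dynamic Robust $k$-Means with Exact Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Robust $k$-Means asks for $k$ centers that minimize the $k$-Means cost after $z$ points are discarded. The known constant-factor algorithms that respect both budgets are either slow when $z$ is large or assume that every optimal cluster is larger than $z$. We remove both restrictions, even for data that change over time. For every fixed $\epsilon>0$, we maintain up to $N$ points in a Euclidean space of any dimension under insertions and deletions, in $\tO(N^\epsilon)$ worst-case time per update beyond projecting the point. Given any $k$ and $z$, the structure returns in $\tO(kN^\epsilon)$ time at most $k$ centers whose cost with exactly $z$ outliers is within a constant factor of optimal. In fixed dimension it is deterministic, with polylogarithmic update time and $\tO(k)$ query time. In particular, static robust $k$-Means has a constant-factor approximation in time $\tO(n^{1+\epsilon})$ for all $k$ and $z$. The same results hold for robust $k$-Median. Everything the structure stores is derived from neighbor counts at geometrically growing radii.
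\end{abstract}

\section{Introduction}

A few remote points can ruin a $k$-Means solution. The standard remedy, due to Charikar et al.~\cite{CKMN}, is to let the algorithm discard $z$ points before the cost is measured. This \emph{robust $k$-Means} problem is much more rigid than the standard one. Changing either $k$ or $z$ by one can change the optimum by an unbounded factor, so an algorithm that respects both budgets has to count exactly.

Existing algorithms fall into two groups. Those in the first group respect both budgets on every input \cite{KLS,Jiang}, but the fastest takes time of order $n^4$. Coresets \cite{HJLW} can replace $n$ in this bound by roughly $z+\mathrm{poly}(k)$, which does not help when, say, one percent of the points are outliers. Those in the second group are fast, but they open extra centers or discard extra points \cite{Im,GR,Huang}.

Jiang and Zhou \cite{JZ} recently showed that a classical outlier detector avoids these violations on a natural class of inputs. If every optimal cluster has at least $3z$ points, then discarding the $z$ points that are farthest from their $2z$-th nearest neighbors loses a factor of at most $9$, and a variant loses $5.98$. Their work raises two questions. Does nearest-neighbor information suffice without an assumption on cluster sizes? And can it be used quickly, including when points arrive and leave, as they usually do in outlier detection?

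\subsection{Our Contributions}

We answer both questions affirmatively. The $K$-th nearest neighbor of $x$ is within distance $r$ exactly when the ball of radius $r$ around $x$ holds $K$ points. Instead of fixing one $K$, we keep such counts at all scales. Below, $\tO$ hides factors that are polylogarithmic in the number of points and in the ratio $\Delta$ of the largest to the smallest nonzero distance.

\begin{thm}[Informal]\label{thm:informal}
Fix $\epsilon>0$. Up to $N$ points in $\mathbb R^D$ can be maintained under insertions and deletions in worst-case time $\tO(N^\epsilon+D)$ per update. For any $k$ and $z$, a query takes time $\tO(kN^\epsilon)$ and returns an $\epsilon^{-O(1)}$-approximation for robust $k$-Means with at most $k$ centers and exactly $z$ outliers.
\end{thm}

The update time depends on neither $k$ nor $z$, and neither has to be known in advance. Inserting all points and asking one query gives a static algorithm.

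\begin{thm}[Informal]\label{thm:static}
For all $k$ and $z$, Euclidean robust $k$-Means has an $\epsilon^{-O(1)}$-approximation that respects both budgets and runs in time $\tO(n^{1+\epsilon}+nD)$.
\end{thm}

\begin{table}[h]
\centering\small
\caption{Guarantees for robust $k$-Means. The first four algorithms are static.}
\begin{tabular}{llllll}
\toprule
Source & Ratio & Centers & Outliers & Assumption & Time\\
\midrule
\cite{KLS} & $53.002+\epsilon$ & $k$ & $z$ & none & $n^{O(1/\epsilon^3)}$\\
\cite{Jiang} & $9+\epsilon$ & $k$ & $z$ & none & $\tO(n^4)$\\
\cite{Huang} & $4$ & $O(k/\epsilon)$ & $(1+\epsilon)z$ & none & $\tO(nDk)$\\
\cite{JZ} & $5.98$ (reduction) & $k$ & $z$ & clusters $\ge 3z$ & $O(Dn^2)$ before coresets\\
Theorem~\ref{thm:informal} & $\epsilon^{-O(1)}$ & $k$ & $z$ & none & update $\tO(N^\epsilon+D)$, query $\tO(kN^\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

The factor $N^\epsilon$ reflects a familiar barrier. For $k=1$ and $z=n-2$ the problem is Closest Pair, for which no constant-factor approximation in time $n^{1+o(1)}$ is known in high dimension. The factor disappears in fixed dimension.

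\textbf{Techniques.} The proof has three steps. First, a greedy rule on neighbor counts chooses $k$ centers that, at enlarged radii, cover at least as much as any $k$ centers do. No coverage is lost, and this is what allows an exact outlier budget. Second, we pair up the centers of two greedy solutions and interpolate between them. This meets the outlier budget with one extra center. Third, if one center fewer would raise the optimum by a large factor, the optimal clusters are far apart. Following the largest counts then splits the data into cells, and a knapsack computation over cells is correct up to one swap.

\textbf{Limitations.} The constant in the exponent of our ratio is very large, and we make no claim about practical performance. The centers are computed when a query is asked; they are not kept up to date between queries.

\section{Related Work}

\subsection{(Robust) Clustering}
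Chen \cite{Chen} gave the first constant-factor approximation for robust $k$-Median, by combining two Lagrangian solutions. Krishnaswamy et al.~\cite{KLS} treated both objectives by iterative rounding. The closest work to ours is the static algorithm of Jiang \cite{Jiang}. It interpolates between two primal-dual solutions, and when centers are expensive it optimizes over density-based cells. Our second and third steps follow that division of labor, with different constructions. Separating instances by the effect of removing a center also appears in \cite{CGLSS}. Our greedy rule is a relative of the online median algorithm of Mettu and Plaxton \cite{MP} and of the robust $k$-Center algorithm of \cite{CKMN}. Dupr\'e la Tour and Saulpic \cite{DS} implemented the former in almost-linear time for $z=0$.

\subsection{Nearest Neighbors and Dynamic Clustering}
Ranking outliers by nearest-neighbor distance goes back to Ramaswamy et al.~\cite{RRS}. We approximate neighborhoods by consistent hashing \cite{JLNRS,CJKVY}. Without outliers, Bhattacharya et al.\ maintain a constant-factor solution explicitly, with amortized update time $\tO(k)$ in general metrics \cite{BCF} and $\tO(k^\epsilon)$ in Euclidean space \cite{BCFJJL}. With outliers, one can maintain a robust coreset \cite{WGD,HJLW} and run a static algorithm on it, at a cost polynomial in $k+z$. We know of no published constant-factor algorithm with exact budgets whose time per operation is sublinear for all $z$.

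\section{Preliminaries}

\subsection{Problem Definition}
Let $X$ be a multiset of $n\le N$ points in a metric space $(M,d)$, with nonzero distances in $[1,\Delta]$. The bounds $N$ and $\Delta$ are known. Fix $p=2$ for $k$-Means or $p=1$ for $k$-Median. A query gives $1\le k\le n$ and $0\le z<n$, and we put $m=n-z$. The cost $f_z(X,C)$ is the sum of the $m$ smallest values of $d(x,C)^p$ over $x\in X$.

Let $\OPT_k$ be the least cost of a set $C\subseteq X$ with $|C|\le k$. Moving each center to the nearest point of its cluster at most doubles every distance. Hence $\OPT_k$ is at most $2^p$ times the optimum with arbitrary centers, and it suffices to approximate $\OPT_k$. Arithmetic operations, including rounding, take unit time.

\subsection{Notations}
We write $B(y,r)$ for the closed ball and $B(C,r)=\bigcup_{c\in C}B(c,r)$. Fix $\beta\ge100$, and put
\[
r_\ell=r_0\beta^\ell,\qquad \Gamma=\beta^p,\qquad \omega_\ell=r_\ell^p,\qquad U_k=\OPT_k+N\omega_0 .
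\]
We write $a\lesssim b$ if $a\le\Gamma^{c}b$ for an absolute constant $c$. Let $\gamma$ be an absolute constant that is much larger than all such exponents in this paper. We take $r_0=\beta^{-\gamma-1}/N$, and let $H=O(\log(N\Delta))$ be least with $r_H\ge\beta^\gamma N\Delta$. Every level selected in the analysis is then below $H$. It suffices to find a solution of cost $\lesssim U_k$, because every nonzero cost is at least $1>\Gamma^\gamma N\omega_0$.

\paragraph{Hierarchies.}
A \emph{$(\beta,\tau)$-hierarchy} consists of maps $\varphi_\ell:M\to M$ for $1\le\ell\le H$ with $d(y,\varphi_\ell(y))\le r_\ell/2$. The values of $\varphi_\ell$ are the \emph{nodes} of level $\ell$. We require that $\varphi_\ell(y)$ and, for each $\rho\le30$, the list
\[
L_\ell(y,\rho)=\{v:\ d(y,\varphi_\ell^{-1}(v))\le\rho\, r_{\ell-1}\}
\]
can be computed in time $\tau$. In particular each list has at most $\tau$ entries. Write $L_\ell(y)=L_\ell(y,30)$. Every node of $L_\ell(y)$ is within $0.8r_\ell$ of $y$.

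The nodes of level $0$ are the points of $X$. The \emph{parent} of a level-$\ell$ node $u$ is $\varphi_{\ell+1}(u)$. A node is within $r_\ell$ of its level-$\ell$ ancestor, and $x^\ell$ denotes the level-$\ell$ ancestor of $x\in X$.

\paragraph{Neighbor counts.}
Level-$0$ nodes are \emph{active} and have weight $w=0$. For a node $v$ of level $\ell\ge1$, let
\[
X_v=\{x\in X: v\in L_\ell(x,2)\},\qquad w(v)=|X_v|,
\]
and let $\Ch(v)$ be the set of active level-$(\ell-1)$ nodes $u$ with $v\in L_\ell(u,20)$. The node $v$ is active if $\Ch(v)\neq\emptyset$, which holds whenever $X_v\ne\emptyset$. An active node belongs to $\Ch$ of its parent. A \emph{descent} from $v$ is a sequence $v=u^\ell,u^{\ell-1},\dots,u^0$ with $u^{i-1}\in\Ch(u^i)$. The triangle inequality gives the following for $v$ of level $\ell\ge1$.
\begin{itemize}
\item[(F1)] $X_v\subseteq B(v,r_\ell)$, and $X\cap B(x,r_{\ell-1})\subseteq X_{x^\ell}$ for $x\in X$.
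\item[(F2)] Say that $v$ \emph{touches} $c$ if $X_v$ meets $B(c,r_{\ell-1})$. Then $\Ch(v)$ contains every active level-$(\ell-1)$ node within $17r_{\ell-1}$ of $c$.
\item[(F3)] A descent from $v$ stays in $B(v,r_\ell)$. Hence $X_{u^i}\subseteq B(u^0,2r_i)\cap B(v,2r_\ell)$.
\end{itemize}

\paragraph{Marks.}
A set $T\subseteq X$ \emph{marks} the nodes in $L_\ell(t)$ for all $t\in T$ and $\ell\ge1$. The parent of a marked node is marked. For $T\neq\emptyset$, let $\lev_T(x)\le H$ be the least $\ell$ such that $x^\ell$ is marked. A node is \emph{blocked} by $T$ if its parent is marked.
\begin{itemize}
\item[(F4)] $d(x,T)\le 2r_{\lev_T(x)}$, and $d(x,T)\le29r_{\ell-1}$ implies $\lev_T(x)\le\ell$. Hence $\omega_{\lev_T(x)}\le\Gamma^2d(x,T)^p+\omega_1$.
\item[(F5)] A level-$\ell$ node within $30r_\ell$ of $T$ is blocked. A blocked level-$\ell$ node is within $1.3r_{\ell+1}$ of $T$.
\end{itemize}
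Let $\est(T)$ be the sum of the $m$ smallest values of $\omega_{\lev_T(x)}$. By (F4),
\begin{equation}\label{eq:est}
f_z(X,T)\le2^p\est(T)\lesssim f_z(X,T)+N\omega_0 .
\end{equation}

\section{Main Results}

\begin{thm}[General form of Theorem~\ref{thm:informal}]\label{thm:main}
Given a $(\beta,\tau)$-hierarchy, there is a deterministic data structure that inserts or deletes a point in worst-case time $\tO(\tau^2)$. On a query $(k,z)$ it returns, in time $\tO(k\tau)$, a set $T\subseteq X$ with $|T|\le k$ and $f_z(X,T)\le\beta^{O(1)}\OPT_k$. A set of $z$ outliers attaining this bound can be listed in further time $\tO(n\tau)$.
\end{thm}

\begin{cor}\label{cor}
Fix $0<\epsilon\le1/2$. Robust $k$-Means and robust $k$-Median have the following dynamic algorithms with exact budgets.
\begin{enumerate}
\item In $\mathbb R^D$: ratio $\epsilon^{-O(1)}$, update time $\tO(N^\epsilon+D)$ and query time $\tO(kN^\epsilon)$. If the updates are fixed in advance, each answer is correct with probability at least $1-1/N$. For $D=O(\log N)$ the algorithm is deterministic.
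\item In $\mathbb R^D$ with $D$ fixed: deterministic, with ratio $(D+1)^{O(1)}$, update time $\tO(1)$ and query time $\tO(k)$.
\item In any known metric space on $N$ points, after polynomial preprocessing: deterministic, with ratio $\epsilon^{-O(1)}$, update time $\tO(N^\epsilon)$ and query time $\tO(kN^\epsilon)$.
\end{enumerate}
\end{cor}

The hierarchies for the corollary are built in Appendix~\ref{app:hash}. A query proceeds as follows.
\begin{enumerate}
\item If $k\ge2$, apply Lemma~\ref{lem:plusone} with $k-1$ in place of $k$ to obtain one candidate.
\item For each $U\in\{\omega_0,\dots,\omega_H\}$, compute the $O(H)$ candidates of Section~\ref{sec:stable}.
\item Return the nonempty candidate $T$ with the least $\est(T)$. The outliers are the $z$ points with the largest $\lev_T$.
\end{enumerate}
Call the instance \emph{stable} if $k=1$ or $\OPT_{k-1}>\Gamma^{700}U_k$. If it is not stable, Step~1 finds a candidate of cost $\lesssim U_{k-1}\lesssim U_k$. If it is stable, Lemma~\ref{lem:stable} shows that Step~2 does. By \eqref{eq:est}, this proves the approximation guarantee. Section~\ref{sec:time} proves the time bounds.

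\subsection{Analysis of Greedy Neighbor Counting}

Put $a_\ell=\omega_\ell-\omega_{\ell-1}$. Let $\val=0$ on level $0$, and for an active node $v$ of level $\ell\ge1$ let
\[
\val(v)=a_\ell\,w(v)+\max_{u\in\Ch(v)}\val(u).
\]
Values do not decrease from a node to its parent. The \emph{best descent} from $v$ follows the maximizers.

For $0\le j<H$, build $S_j$ as follows. Start from the empty set and repeat $k$ times: take the active unblocked node of level at most $j$ with the largest value, and add the endpoint of its best descent. Stop early if there is no such node. Write $\sigma_S(x)=\max\{0,\lev_S(x)-3\}$.

\begin{lem}\label{lem:greedy}
For $S=S_j$ we have $\sum_{x\in X}(\omega_j-\omega_{\sigma_S(x)})_+\ge m\omega_j-\Gamma U_k$.
\end{lem}
\begin{proof}
Let $C\subseteq X$ attain $\OPT_k$. We show that
\begin{equation}\label{eq:cover}
\sum_{\ell=1}^j a_\ell\,|X\cap B(S,2r_{\ell+1})|\ \ge\ \sum_{\ell=1}^j a_\ell\,|X\cap B(C,r_{\ell-1})| .
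\end{equation}
This suffices. A point counted on the left at level $\ell$ has $\sigma_S(x)\le\ell-1$ by (F4), so the left side is at most the sum in the lemma. Each of the $m$ inliers of $C$ contributes at least $\omega_j-\Gamma d(x,C)^p-\omega_0$ to the right side.

For $s\in S$, let $u_s$ be the chosen node, $\ell_s$ its level, and $u_s^i$ its best descent. Let $\theta$ be the value of the $k$-th chosen node, or $0$ if we stopped early. Chosen nodes have value at least $\theta$, and active nodes of level at most $j$ that remain unblocked have value at most $\theta$. If $s'$ is chosen after $s$, then (F3) and (F5) give
\begin{equation}\label{eq:sep}
d(s,s')>29\,r_{\ell_{s'}} .
\end{equation}
So for each $i$, the sets $X_{u_s^i}\subseteq B(s,2r_i)$ with $\ell_s\ge i$ are disjoint.

\emph{Losses.} For $c\in C$, let $h=h(c)$ be the largest level in $[1,j]$ with $X\cap B(c,r_{h-1})\not\subseteq B(S,2r_{h+1})$, or $0$ if there is none. Define $\mathrm{loss}(c)=\val(c^{h})$. If $h\ge1$, then $c^h$ is unblocked by (F5). Thus $\mathrm{loss}(c)\le\theta$ in all cases. By (F1), $\mathrm{loss}(c)\ge\sum_{\ell\le h}a_\ell|X\cap B(c,r_{\ell-1})|$.

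\emph{Surpluses.} For $s\in S$, let $g(s)\le\ell_s$ be largest such that none of $u_s^1,\dots,u_s^{g(s)}$ touches a center of $C$. Define $\mathrm{sur}(s)=\val(u_s^{g(s)})$. For $i\le g(s)$, the points of $X_{u_s^i}$ are counted at level $i$ on the left of \eqref{eq:cover} but not on the right. So the left side minus the right side is at least $\sum_s\mathrm{sur}(s)-\sum_c\mathrm{loss}(c)$.

Call $s$ \emph{weak} if $\mathrm{sur}(s)<\theta$. Then $g=g(s)<\ell_s$, so $u_s^{g+1}$ touches some $c\in C$, which we call the partner of $s$. We have $d(c,s)\le3r_{g+1}$, and hence $h(c)\le g$. By (F2) and the definition of the best descent,
\begin{equation}\label{eq:near}
\text{every active level-$g$ node within $17r_g$ of $c$ has value at most }\mathrm{sur}(s).
\end{equation}
In particular $\mathrm{loss}(c)\le\val(c^g)\le\mathrm{sur}(s)$.

Suppose that a later weak center $s'$ has the same partner. Then $d(c,s')\le3r_{\ell_{s'}}$, and \eqref{eq:sep} forces $g\ge\ell_{s'}$. The level-$g$ ancestor of $u_{s'}$ is within $5r_g$ of $c$ and has value at least $\theta$. By \eqref{eq:near}, $s$ is not weak, a contradiction.

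So weak centers have distinct partners, and each pays for the loss of its partner. Every other loss is at most $\theta$, and every other surplus is at least $\theta$. Since $|S|=k\ge|C|$ whenever $\theta>0$, the surpluses cover the losses.
\end{proof}

\subsection{Meeting the Outlier Budget with One Extra Center}

\begin{lem}\label{lem:plusone}
From $S_0,\dots,S_{H-1}$ one can compute a set $T$ of at most $k+1$ centers with $f_z(X,T)\lesssim U_k$.
\end{lem}
\begin{proof}
Let $I_j=\{x:\sigma_{S_j}(x)<j\}$. Then $I_0=\emptyset$ and $I_{H-1}=X$. Choose $j$ with $|I_{j-1}|<m\le|I_j|$, and write $S=S_{j-1}$, $S'=S_j$, $I=I_{j-1}$ and $I'=I_j$. Lemma~\ref{lem:greedy} for $j-1$ reads
\[
\sum_{x\in I}\omega_{\sigma_S(x)}+\omega_{j-1}(m-|I|)\le\Gamma U_k .
\]
Both terms are nonnegative, so replacing $\omega_{j-1}$ by $\omega_j$ costs a factor of at most $\Gamma$. Together with the lemma for $j$, this shows that both of the \emph{profits}
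\begin{equation}\label{eq:profit}
\sum_{x\in I}(\omega_j-\omega_{\sigma_S(x)})\quad\text{and}\quad\sum_{x\in I'}(\omega_j-\omega_{\sigma_{S'}(x)})\quad\text{are at least}\quad m\omega_j-\Gamma^2U_k .
\end{equation}

\emph{Pairing.} Repeat centers so that $S$ and $S'$ have exactly $k$ entries each. In round $\ell=1,\dots,H$, add a maximal matching between unmatched $s\in S$ and unmatched $s'\in S'$ with $\lev_{\{s\}}(s')\le\ell$. The result is a perfect matching. By (F4), pairs formed in round $\ell$ are within distance $2r_\ell$. Also, if $d(s,s')\le29r_{\ell-1}$, then $s$ or $s'$ is matched by round $\ell$.

For $x\in X$ let $i=\lev_S(x)$ and $i'=\lev_{S'}(x)$. Let $s\in S$ mark $x^i$ and let $s'\in S'$ mark $x^{i'}$, using one fixed marker from each set for each node. Assign $x$ to the pair of $s$ if $i\le i'$, and to the pair of $s'$ otherwise.

Let $T$ contain at least one end of every pair. We claim that $d(x,T)\le3r_{i+1}$ if $T$ contains the $S$-end of the pair of $x$, and $d(x,T)\le3r_{i'+1}$ if it contains the $S'$-end. By symmetry assume that $x$ was assigned to the pair of $s$, so $i\le i'$. If $s\in T$, then $d(x,T)\le2r_i$ and both bounds hold. Otherwise only the second bound is claimed. Since $d(s,s')\le4r_{i'}$, one of $s,s'$ is matched by round $i'+1$ and so lies within $2r_{i'+1}$ of $T$. The claim follows.

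\emph{Interpolation.} Each pair has two options. It can open its $S$-end and keep its points from $I$, at charge $\omega_{\sigma_S(x)}$ each. Or it can open its $S'$-end and keep its points from $I'$, at charge $\omega_{\sigma_{S'}(x)}$ each. By the claim, $d(x,T)^p\lesssim$ the charge of $x$ for every kept point.

Switch the pairs from the first option to the second, one at a time, in decreasing order of the change in profit. The total profit is a concave function of the number of switches, so it always satisfies the bound in \eqref{eq:profit}. Stop at the first switch that brings the number of kept points to at least $m$, and open both ends of that pair. A convex combination of the states before and after this switch keeps exactly $m$ points fractionally. Its profit is $m\omega_j$ minus its total charge, so the total charge is at most $\Gamma^2U_k$. Keeping the $m$ points nearest to $T$ is at least as cheap as any fractional choice.
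\end{proof}

\subsection{Stable Instances}\label{sec:stable}

\paragraph{Cells.}
From an active node $v$, descend by always moving to the node of $\Ch(\cdot)$ with the largest weight $w$, breaking ties by a fixed order. Call the endpoint $\peak(v)$.

Fix $U\in\{\omega_0,\dots,\omega_H\}$, and put $F=\Gamma^7U$ and $V=\Gamma^{13}U$. A level-$\ell$ node is \emph{dense} if $w(v)\,\omega_\ell\ge F$. If $x$ has a dense ancestor, let $\ell(x)$ be the level of the lowest one and put $t(x)=\peak(x^{\ell(x)})$. Then $d(x,t(x))\le2r_{\ell(x)}$. The \emph{cell} $t$ is the set of points with $t(x)=t$, and the \emph{price} of such a point is $\omega_{\lev_{\{t\}}(x)}$.

An \emph{item} is a pair $a=(t,b)$ of a cell and a budget $b\in\{\omega_0,\omega_1,\dots,V\}$. Its capacity $\cp(t,b)$ is the largest number of points of the cell whose total price is at most $b$. A \emph{selection} consists of at most $k$ items with distinct cells, padded to exactly $k$ with dummy items of capacity and budget $0$. Its size and budget are the sums over its items. We identify a selection with its set of centers, and say that each item \emph{counts} the cheapest $\cp(t,b)$ points of its cell.

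\begin{lem}\label{lem:knap}
Given, for each $b$, the $k$ cells with the largest $\cp(\cdot,b)$, one can find in time $\tO(k)$ a selection $A$ of budget at most $3V$ whose size is at least that of every selection of budget at most $2V$.
\end{lem}
The proof is in Appendix~\ref{app:knap}. The points counted by $A$ have total cost at most $12V$, by (F4).

\paragraph{Candidates.}
Let $A^-$ be $A$ without an item of least capacity. Let $t^+$ be the cell outside $A$ with the largest $\cp(\cdot,V)$. For each level $1\le j<H$ define two more objects.
\begin{itemize}
\item An item of $A$ with center $t$ is \emph{shadowed} if $t^j$ is marked by another center of $A$. Let $b_j$ be a shadowed item of least capacity.
\item For an active level-$j$ node $v$, let $t_v$ maximize $\cp(t,V)$ among the cells $t$ with $t^j=v$, and let $y_v$ be this capacity. If there is no such cell, put $t_v=\peak(v)$ and $y_v=0$. The \emph{score} of $v$ is $\min\{w(v),\,y_v+\Gamma^{18}U/\omega_j\}$. Let $e_j=t_v$ for a node $v$ of largest score among those not blocked by $A^-$.
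\end{itemize}
The candidates for $U$ are
\[
A,\qquad A^-+t^+,\qquad A-b_j+t^+,\qquad A^-+e_j\qquad(1\le j<H),
\]
whenever they are defined. Each has at most $k$ centers.

To analyze them, we first enlarge an optimal solution until few unused points remain near its centers.

\begin{lem}\label{lem:ref}
Suppose the instance is stable. There are a value $U\in\{\omega_0,\dots,\omega_H\}$ with $U_k\le U\lesssim U_k$, an integer $q\ge1$, centers $c_1,\dots,c_k\in X$, and disjoint sets $P_i\subseteq X$ of sizes $q_i\ge q$, such that $\sum_iq_i\ge m$, $\sum_i\sum_{x\in P_i}d(x,c_i)^p\le U$, and the following hold.
\begin{enumerate}
\item[(a)] $d(c_i,c_{i'})^p\min\{q_i,q_{i'}\}>\Gamma^{21}U$ for $i\ne i'$.
\item[(b)] Either all indices are declared \emph{good}, or we are in the \emph{crowded case}. In that case the good indices are $i\ge2$, and $3q\le q_1\le21q$, $q_i>2q$ for $i\ge2$, and $\sum_{i\ge2}q_i\ge m-q$.
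\item[(c)] Let $Y$ be the union of the good sets, and call the points of $X\setminus Y$ \emph{foreign}. Fewer than $q/5$ foreign points are within $R/2$ of the good centers, where $R^p=\Gamma^{20}U/q$.
\end{enumerate}
\end{lem}
\begin{proof}
Start from an optimal solution. Its $k$ clusters are nonempty by stability. Let $P_1$ be the smallest, let $q=|P_1|$, and let $U$ be the least $\omega_h\ge U_k$. Repeat the following, with $R$ computed from the current $U$.
\begin{itemize}
\item If at least $q/10$ unused points are within $R$ of $\{c_2,\dots,c_k\}$, add $\lceil q/10\rceil$ of them, each to its nearest center among these.
\item Otherwise, if at least $q/10$ unused points are within $R$ of $c_1$ and this second rule has been used fewer than $20$ times, add $\lceil q/10\rceil$ of them to $P_1$.
\item Otherwise stop.
\end{itemize}
An addition raises the cost by at most $\Gamma^{20}U$, and after each one we multiply $U$ by $\Gamma^{21}$. Ten uses of the first rule would allow us to drop $P_1$, contradicting stability. So there are at most $30$ additions and $U\le\Gamma^{631}U_k$.

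If (a) failed, merging the smaller cluster into the larger would give $k-1$ centers of cost at most $\Gamma^{22}U$, again contradicting stability. Declare the case crowded if the second rule was used $20$ times. Then $P_1$ gained at least $2q$ points, so any other cluster of size at most $2q$ could be dropped. This gives (b).

If the case is not crowded, (c) is the stopping condition. If it is crowded, fewer than $q/10$ unused points are within $R$ of the good centers. By (a), $d(c_1,c_i)>R$ for $i\ge2$. So a point of $P_1$ within $R/2$ of a good center is farther than $R/2$ from $c_1$, and there are at most $2^pU/R^p<q/10$ such points.
\end{proof}

From now on, cells refer to this value of $U$.

\begin{lem}\label{lem:cells}
Every point of $Y$ lies in a cell. There are distinct cells $t_i$, one for each good $i$, and a number $\delta\in\{0\}\cup[1,q/10^4]$ with the following properties.
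\begin{enumerate}
\item[(a)] Both $\sum_{x\in Y}d(x,t(x))^p$ and $\sum_{i\text{ good}}\sum_{x\in P_i}d(x,t_i)^p$ are at most $\Gamma^6U$.
\item[(b)] Cell $t_i$ contains at least $0.99q_i$ points of $P_i$. All but at most $\delta$ points of $Y$ lie in the cells $t_i$.
\item[(c)] If $\delta>0$, put $d_0=(U/\delta)^{1/p}$. Then one of these cells, $t_*$, has at least $0.99q$ points within $2d_0$ of $t_*$. Moreover, a set $Z$ of at least $10\delta$ foreign points lies within $5\beta^5d_0$ of $t_*$, and each $x\in Z$ lies in a cell with $d(x,t(x))\le8\beta^8d_0$.
\end{enumerate}
\end{lem}
\begin{proof}
All indices in this proof are good. Define $\ell_i$ by $\Gamma^4U\le q_i\omega_{\ell_i}<\Gamma^5U$. Then $\ell_i\ge4$, because $U\ge N\omega_0$. Lemma~\ref{lem:ref} gives
\begin{equation}\label{eq:iso}
R>r_{\ell_i+15}\qquad\text{and}\qquad d(c_i,c_{i'})>r_{\ell_i+15}\quad(i'\ne i).
\end{equation}
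At most $U/\omega_\ell$ points of $Y$ are farther than $r_\ell$ from their own centers. For $\ell=\ell_i-2$ this number is at most $q_i/100$. Consequently,
\begin{equation}\label{eq:ball}
|P_i\cap B(c_i,r_{\ell_i-2})|\ge0.99q_i,\qquad |(X\setminus P_i)\cap B(c_i,r_{\ell_i+5})|<q_i/4 .
\end{equation}

\emph{Step 1: descents near $c_i$ agree.}
Let $s\ge0$ be least with $|P_i\cap B(c_i,r_s)|\ge0.9q_i$, so $s\le\ell_i-2$. Suppose $v$ touches $c_i$ and has level $\ell\in[s+2,\ell_i+1]$. By (F2), $\Ch(v)$ contains all level-$(\ell-1)$ nodes that touch $c_i$. One of them, $c_i^{\ell-1}$, has weight at least $0.9q_i$. By \eqref{eq:ball}, a node of $\Ch(v)$ that does not touch $c_i$ has weight below $0.1q_i+q_i/4$. So the descent moves to the heaviest level-$(\ell-1)$ node touching $c_i$, whatever $v$ is.

All level-$(\ell_i+1)$ nodes touching $c_i$ therefore have the same peak. Call it $t_i$. The descent passes through a level-$(s+1)$ node touching $c_i$, so $d(t_i,c_i)\le3r_{s+1}\le3r_{\ell_i-1}$. By \eqref{eq:iso}, the $t_i$ are distinct. If $s\ge1$, more than a tenth of $P_i$ lies outside $B(c_i,r_{s-1})$. Summing over $i$,
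\begin{equation}\label{eq:centers}
\textstyle\sum_i q_i\,d(t_i,c_i)^p\le9(10\Gamma^2U+N\omega_1)\le\Gamma^3U .
\end{equation}

\emph{Step 2: if $v$ has level $\ell>\ell_i$, touches $c_i$, and $B(v,2r_\ell)$ has fewer than $q/2$ foreign points, then $\peak(v)$ is some $t_{i'}$.}
For $\ell=\ell_i+1$ this is Step 1. Otherwise, the next node $u$ of the descent has weight at least $w(c_i^{\ell-1})\ge0.99q_i$. So $X_u$ contains a point of $Y$ within $r_{\ell_i-2}$ of its own center $c_{i'}$, and $u$ touches $c_{i'}$. If $i'=i$, then $\ell-1>\ell_{i'}$. If $i'\ne i$, then $d(c_i,c_{i'})\le5r_\ell$, and $\ell-1>\ell_{i'}$ follows from \eqref{eq:iso}. Repeat the argument from $u$. By (F3), all sets $X_u$ along the descent stay in the original ball.

\emph{Step 3: if $v$ is dense, has level $\ell$, and $\peak(v)$ is none of the $t_i$, then $B(v,2r_\ell)$ has at least $\frac12\min\{q,F/\omega_\ell\}$ foreign points.}
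Suppose it has fewer. Then $X_v$ contains more than $F/(4\omega_\ell)$ points of $Y$ within $r_{\ell-1}$ of their own centers, and $v$ touches these centers. If the points all belong to one $P_i$, then $q_i\omega_\ell>F/4>\Gamma^5U$, so $\ell>\ell_i$. Otherwise two of the centers are within $4r_\ell$ of each other, and $\ell>\ell_i$ for both by \eqref{eq:iso}. In either case Step 2 gives a contradiction.

\emph{Step 4: the points of $Y$.}
By (F1) and \eqref{eq:ball}, for every $x\in X$,
\begin{equation}\label{eq:dense}
x^\ell\text{ is dense whenever }\ell\ge\ell_i+4\text{ and }d(x,c_i)\le r_{\ell-2}.
\end{equation}
Let $x\in P_i$, and suppose first that $d(x,c_i)\le r_{\ell_i}$. For $\ell\le\ell_i+1$, \eqref{eq:ball} gives $w(x^\ell)\omega_\ell<1.25\Gamma^6U<F$. Hence $\ell_i+2\le\ell(x)\le\ell_i+4$, and $x^{\ell(x)}$ touches $c_i$. Step 2 applies by Lemma~\ref{lem:ref}(c), and \eqref{eq:iso} shows that $t(x)=t_i$. If instead $d(x,c_i)>r_{\ell_i}$, then \eqref{eq:dense} gives $r_{\ell(x)}\le\beta^5d(x,c_i)$. These two cases and \eqref{eq:centers} prove (a) and the first part of (b).

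Call $x\in Y$ \emph{stray} if $t(x)$ is none of the $t_i$. If there are no stray points, put $\delta=0$. Otherwise let $x_0$ be the stray point nearest to its own center $c_*$, let $d_0$ be this distance, and put $\delta=U/d_0^p\ge1$. There are at most $\delta$ stray points. Also $d_0>r_{\ell_*}$ and $r_{\ell(x_0)}\le\beta^5d_0$, so $F/\omega_{\ell(x_0)}\ge\Gamma^2\delta$.

By Step 3, a set $Z$ of at least $\frac12\min\{q,\Gamma^2\delta\}$ foreign points lies within $4\beta^5d_0$ of $c_*$. If $\Gamma^2\delta>q$, then $|Z|\ge q/2$ and $4\beta^5d_0<R/2$, which contradicts Lemma~\ref{lem:ref}(c). Hence $\delta\le q/\Gamma^2\le q/10^4$ and $|Z|\ge10\delta$. The distances to $t_*$ in (c) follow from $d(t_*,c_*)\le3r_{\ell_*-1}$. Finally, apply \eqref{eq:dense} at the least $\ell$ with $r_{\ell-2}\ge4\beta^5d_0$. It gives $d(x,t(x))\le2r_\ell\le8\beta^8d_0$ for $x\in Z$.
\end{proof}

\begin{lem}\label{lem:stable}
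If the instance is stable, some candidate for the value $U$ of Lemma~\ref{lem:ref} has cost $\lesssim U$.
\end{lem}
\begin{proof}
Say that a candidate \emph{works} if it can serve $m$ points at cost $\lesssim U$. If $\size(A)\ge m$ then $A$ works, so assume $\size(A)<m$.

\emph{Comparison with the cells $t_i$.}
Let $n_i\ge0.99q_i$ be the number of points of $Y$ in cell $t_i$. By (F4) and Lemma~\ref{lem:cells}, the total price of $Y$ and of any $\lceil\delta\rceil$ points of $Z$ is at most $\Gamma^{12}U=V/\Gamma$. Round the price of $Y$ in each cell $t_i$ up to a budget. This gives a selection $A^*$ of budget at most $V$, whose item for $t_i$ has capacity at least $n_i$. Its size is at least $|Y|-\delta$.

Call an item $a\in A$ \emph{outside} if it is a dummy or its cell is none of the $t_i$. Putting $a$ into $A^*$ leaves the budget at most $2V$. In the crowded case there is room for $a$, and otherwise it can replace any $t_i$. By Lemma~\ref{lem:knap}, for every outside item $a$,
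\begin{align}
\size(A)-\cp(a)&\ge m-q-\delta&&\text{in the crowded case},\label{eq:E1}\\
\size(A)-\cp(a)&\ge m-\delta-n_i&&\text{for every $i$, otherwise}.\label{eq:E2}
\end{align}

\emph{Adding a center.}
Put $\eta=q$ in the crowded case and $\eta=\delta$ otherwise. In the latter case $m>\size(A)\ge m-\delta$, so $\eta\ge1$ always. Choose $j$ with $\Gamma^{16}U\le\eta\,\omega_j<\Gamma^{17}U$. Serving $O(\eta)$ points from distance $O(r_{j+1})$ then costs $\lesssim U$. We claim:
\begin{quote}
$(\star)$ If a level-$j$ node not blocked by $A^-$ has score at least $y+\eta$, then $e_j$ can serve at least $y$ points not counted by $A^-$, at cost $\lesssim U$.
\end{quote}
Let $v$ be the node that defines $e_j$; its score is also at least $y+\eta$. By (F5), $X_v$ is farther than $r_j$ from $A^-$. So at most $12V/\omega_j\le\eta$ of its points are counted by $A^-$, and at least $y$ are not. Since $e_j\notin A^-$, it can first serve $y_v$ uncounted points of its own cell at cost at most $4V$. At most $\Gamma^{18}U/\omega_j+1$ more are needed, and we take them from $X_v\subseteq B(e_j,2r_j)$. This proves $(\star)$.

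\paragraph{Case 1: crowded.}
There are only $k-1$ cells $t_i$, so $A$ has an outside item. By \eqref{eq:E1}, $\size(A^-)\ge m-1.01q$. If some $t_i$ is missing from $A^-$, its cell supplies $n_i\ge1.98q$ further points. Then $A$ works if $t_i\in A$, and $A^-+t^+$ works otherwise.

So assume that $A^-$ contains every $t_i$. If $d(c_1,A^-)\le2r_{j+1}$, then $A$ serves all of $P_1,\dots,P_k$ at cost $\lesssim U$, by Lemma~\ref{lem:cells}(a) and $q_1\le21q$. Otherwise $c_1^j$ is not blocked by $A^-$. Its weight is at least $3q-U/\omega_{j-1}\ge2.9q$, and so is its score. By $(\star)$ with $y=1.9q$, the candidate $A^-+e_j$ works.

\paragraph{Case 2: not crowded, and $t_*\notin A$.}
Here $\size(A)\ge m-\delta$ and $r_j\ge\beta^{16}d_0$. If $d(t_*,A)\le2r_{j+1}$, then cell $t_*$ has at least $0.99q\ge\delta$ uncounted points within $3r_{j+1}$ of $A$, and $A$ works.

Otherwise $v=t_*^{\,j}$ is not blocked by $A^-$. Since $t_*\notin A$, there is an outside item, and \eqref{eq:E2} gives $\size(A^-)\ge m-\delta-n_*$. By (F1) and Lemma~\ref{lem:cells}, $X_v$ contains $Z$ and all but $\Gamma^6U/\omega_{j-1}\le\delta$ of the $n_*$ points of $Y$ in cell $t_*$. Also $y_v\ge n_*$. So the score of $v$ is at least $n_*+2\delta$. By $(\star)$ with $y=n_*+\delta$, the candidate $A^-+e_j$ works.

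\paragraph{Case 3: not crowded, and $t_*\in A$.}
The set $Z$ lies within $r_j$ of $A$. If at least $\delta$ of its points are not counted by $A$, then $A$ works. So assume that more than $9\delta$ are counted. Fewer than $\lceil\delta\rceil$ points of $Z$ lie in the cells $t_i$. Otherwise, adding $\lceil\delta\rceil$ of them before rounding would give a selection of budget at most $V$ and size at least $m$, contradicting $\size(A)<m$.

Hence an outside item $a\in A$ counts a point of $Z$. Its center is within $r_{j-1}$ of $t_*$, so $a$ is shadowed and $\cp(b_j)\le\cp(a)$. Since $A$ has an outside item, some $t_i$ is not in $A$, and $\cp(t^+,V)\ge n_i$. By \eqref{eq:E2}, the candidate $A-b_j+t^+$ serves at least
\[
\size(A)-\cp(b_j)+n_i\ \ge\ m-\delta
\]
points at cost $\lesssim U$, without using the cell of $b_j$. If $\cp(b_j)<\delta$, the left side is at least $m-2\delta+0.99q\ge m$. Otherwise we serve the at most $\delta$ missing points from those counted by $b_j$. We use the center that shadows $b_j$, which is within $2r_j$ of the removed center. This adds cost $\lesssim V+\delta\omega_j\lesssim U$.
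\end{proof}

\subsection{Data Structure and Runtime Analysis}\label{sec:time}

Nodes and cells are kept in balanced search trees, so all bounds are worst-case.

\paragraph{Counts and descents.}
Each active node stores the number of points below it, its weight, value and peak, and two priority queues on $\Ch(v)$, keyed by $\val$ and by $w$. When $x$ is inserted or deleted, these data change only at nodes of $L_\ell(x)$. This is clear for the counts. For the rest it follows by induction: if $u=x$ or $u\in L_{\ell-1}(x)$, then $d(x,u)\le r_{\ell-1}$, so $L_\ell(u,20)\subseteq L_\ell(x)$. We update from the bottom up. At each level, at most $\tau$ nodes each notify at most $\tau$ others, for a total time of $\tO(\tau^2)$.

\paragraph{Cells.}
For each of the $H+1$ values of $U$, a node $u$ stores the number $\free(u)$ of points below it that have no dense ancestor strictly below $u$. This is the sum of $\free$ over the non-dense nodes whose parent is $u$.

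A dense node $v$ of level $\ell$ also stores the histogram of prices of its $\free(v)$ points. Let $t=\peak(v)$. For $i\le\ell$, the number of these points with $\lev_{\{t\}}\le i$ is the sum of $\free(u)$ over certain $u\in L_i(t)$, namely those whose parent path reaches $v$ with no dense node before $v$. All remaining points have $\lev_{\{t\}}=\ell+1$. So a histogram can be recomputed in time $\tO(\tau)$.

A histogram depends only on $\peak(v)$ and on $v$ and its descendants. Since the parent of a node in $L_i(x)$ lies in $L_{i+1}(x)$, an update at $x$ affects only the histograms of nodes in the lists $L_\ell(x)$. The histogram of a cell is the sum over the dense nodes with that peak, and it determines all capacities of the cell. So $\tO(\tau)$ cells change.

For each budget $b$ we keep the cells sorted by $\cp(\cdot,b)$. Each node $v$ of level $j$ keeps the cells with $t^j=v$ in a priority queue, which gives its score. The total time is again $\tO(\tau^2)$.

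\paragraph{Queries.}
To find the best unblocked node by value or by score, every node keeps the active nodes whose parent it is in a priority queue. Every level keeps its nodes in a priority queue keyed by their best entries. Adding a center removes its $\tO(\tau)$ marked nodes from the latter queues, and we restore them afterwards. Thus each $S_j$ and each $e_j$ takes time $\tO(k\tau)$.

A set of $O(k)$ centers marks $\tO(k\tau)$ nodes. Group the points by their lowest marked ancestor. The size of a group is the count at that node minus the counts at the marked nodes directly below it. For one set $T$, the groups give $\est(T)$. For $S\cup S'$, all points of a group have the same levels and the same pair in Lemma~\ref{lem:plusone}, so the groups give all sizes and profits needed there.

In each matching round, we index the unmatched $s'$ by their level-$\ell$ ancestors and let each unmatched $s$ scan $L_\ell(s)$. Shadowed items are found by counting marks. There are $O(H^2)$ candidates, so a query takes time $\tO(k\tau)$. Computing $\lev_T(x)$ for all points lists the outliers in time $\tO(n\tau)$. This completes the proof of Theorem~\ref{thm:main}. \qed

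\section{Conclusion}

Neighbor counts at all scales contain enough information to approximate robust $k$-Means and $k$-Median for every $k$ and $z$, with no assumption on cluster sizes and no violation of either budget. An update changes these counts only near the updated point. This locality gives the dynamic algorithm, and with it a static algorithm of running time $\tO(n^{1+\epsilon}+nD)$.

\appendix
\section{Future Work}
\begin{enumerate}
\item \textbf{Explicit maintenance.} For fixed $k$ and $z$, can the centers themselves be updated in time $\tO(N^\epsilon)$, as they can without outliers \cite{BCFJJL}?
\item \textbf{Smaller constants.} Most of our loss comes from Lemma~\ref{lem:ref}. A direct way to remove the extra center of Lemma~\ref{lem:plusone} could make the method practical.
\end{enumerate}

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:knap}}\label{app:knap}

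We use the Lagrangian exchange argument of Ravi and Goemans \cite{RG}. For $\mu\ge0$, let $A_\mu$ maximize the size minus $\mu$ times the budget over all selections. An item with budget $b$ whose cell is not among the top $k$ for $b$ can be replaced by an unused one that is. So $A_\mu$ is found by sorting $\tO(k)$ items, using the best budget for each cell.

If $A_0$ has budget at most $2V$, return it. For $\mu>N/\omega_0$, the budget of $A_\mu$ is $0$. By $\tO(1)$ steps of bisection, find $\mu<\mu'$ with $2V(\mu'-\mu)<1$ such that $A_\mu$ has budget above $2V$ and $A_{\mu'}$ has budget at most $2V$.

Transform $A_{\mu'}$ into $A_\mu$ one item at a time, treating dummies as belonging to $k$ distinct dummy cells. A step either changes the budget of a cell used by both, or exchanges a cell used only by $A_{\mu'}$ for one used only by $A_\mu$. No step decreases the objective for $\mu$, since the reverse step would then improve $A_\mu$.

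Let $A$ be the first selection whose budget exceeds $2V$. Its budget is at most $3V$. For every selection $A'$ of budget at most $2V$,
\[
\size(A)-2\mu V\ \ge\ \size(A_{\mu'})-\mu'\,\mathrm{budget}(A_{\mu'})\ \ge\ \size(A')-2\mu'V .
\]
Hence $\size(A)>\size(A')-1$, and sizes are integers. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:hash}

\paragraph{Euclidean space.}
Fix an integer $b\ge1$, put $g=b+1$, and pad the dimension $D$ to a multiple of $b$. We use diagonally shifted grids, as in \cite{Chan}, on each block of $b$ coordinates.

For $y\in\mathbb R^b$ let $\zeta=\lfloor y\rfloor$. Let $s\in\{0,\dots,b\}$ be the least residue modulo $g$ that no coordinate of $\zeta$ takes. Put $\psi(y)=g\lfloor(\zeta-s)/g\rfloor+s$, coordinate by coordinate, so that $\|y-\psi(y)\|_\infty\le g$. Two points at $\ell_\infty$-distance at most $1$ that have the same $s$ have the same image. So a unit cube has at most $g$ images.

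Apply $\psi$ to each of the $D/b$ blocks. This moves a point by at most $g\sqrt D$. We bound the number of images of a ball of radius $\varrho=\sqrt D/(2b)$. For a point of the ball, let $\varrho_i$ be its distance from the center in block $i$, and let $n_i=\lfloor2\varrho_i\rfloor$. Then
\[
\textstyle\sum_in_i\le\sum_in_i^2\le4\varrho^2=D/b^2 .
\]
There are at most $4^{D/b}$ such vectors $(n_i)$. For a given vector, block $i$ lies in a cube of side $n_i+1$, which has at most $g(n_i+1)^b\le g2^{bn_i}$ images. So the ball has at most $(8g)^{D/b}$ images.

Let $\varphi_\ell$ be this map with the unit length scaled to $r_\ell/(2g\sqrt D)$, and put $\beta=128bg$. Points move by at most $r_\ell/2$, and $\varrho$ scales to $32r_{\ell-1}$. Hence $|L_\ell(y)|\le(8g)^{D/b}$.

The preimages of $\psi$ are unions of unit grid cubes. For each block we can therefore find the images within distance $\varrho$, with their exact distances, in time $(D+1)^{O(b)}$. Squared distances add over blocks. A depth-first search over the blocks lists $L_\ell(y,\rho)$ without dead ends, since every partial choice extends at distance zero. This gives a hierarchy with
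\[
\beta=128b(b+1),\qquad \tau=(8b+8)^{D/b}(D+1)^{O(b)} .
\]

Taking $b=D$ proves part 2. For $D=O(\log N)$, taking $b=O(\epsilon^{-1}\log\epsilon^{-1})$ gives $\tau^2=O(N^\epsilon)$ and $\beta=\epsilon^{-O(1)}$.

For larger $D$, first apply a fixed random linear map into $O(\log N)$ dimensions, in time $O(D\log N)$ per point. By the Johnson--Lindenstrauss lemma \cite{JL}, it preserves all distances in any fixed set of at most $N$ points within a factor of $2$, with probability at least $1-1/N$. Our centers and those defining $\OPT_k$ are input points, so only a constant factor is lost. This proves part 1 and Theorem~\ref{thm:static}.

\paragraph{Finite metric spaces.}
We use the sparse covers of Awerbuch and Peleg \cite{AP}. For every $N$-point metric, integer $t\ge1$ and radius $\rho$, one can compute in polynomial time a family of sets of diameter $O(t\rho)$ such that every ball of radius $\rho$ lies in one of them and every point lies in $O(tN^{1/t})$ of them.

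Take $\rho=30r_{\ell-1}$, and let $\beta=O(t)$ be large enough that the diameters are at most $r_\ell/2$. Fix a representative point in each set. As in \cite{JLNRS}, let $\varphi_\ell(y)$ be the representative of a set containing $B(y,\rho)$. If $d(y,y')\le\rho$, the set chosen for $y'$ contains $y$. Hence $|L_\ell(y)|=O(tN^{1/t})$. All lists and their distances can be tabulated in advance. Taking $t=\lceil2/\epsilon\rceil$ proves part 3. \qed

\end{document}
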